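# Uniform Machine Scheduling with Predictions and Few Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

Job size predictions with multiplicative error $\eta$ reduce the competitive ratio of non-clairvoyant makespan minimization on $m$ uniformly related machines to $O(\min\{\log\eta,\log m\})$, whether or not $\eta$ is known. This bound assumes that jobs can be cancelled and restarted freely. We ask what predictions are worth when each job may be restarted at most $r$ times. For a known error, we determine the optimal deterministic ratio up to an absolute constant for all $m$, $\eta$ and $r$. With $R=\min\{\eta^2,\sqrt m\}$, it is $\Theta(R^{1/(r+1)})$ for fixed $r$, and it reaches $O(\log R)$ only when $r+1=\Omega(\log R)$. We then show that knowing the error matters once restarts are limited. Without this knowledge, one restart gives ratio $O(\eta)$, but no fixed number of restarts gives $o(\eta)$. For $0<\alpha<1$, ratio $O(\eta^\alpha)$ takes $\log\log\min\{\eta,m\}/\log\frac1{1-\alpha}\pm O(1)$ restarts. Finally, for fixed $r$, the best robustness of an $O(1)$-consistent algorithm is $\Theta(m^{1/(2r+1)})$.

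## Introduction

A scheduler that does not know job sizes will sometimes put a large job on a slow machine. Restarts let it repair the mistake. On uniformly related machines, the optimal competitive ratio for makespan is $\Theta(\sqrt m)$ without restarts (Jaffe 1980; Davis and Jaffe 1981) and $\Theta(\log m)$ with unlimited restarts (Shmoys, Wein, and Williamson 1995). Predictions help it avoid the mistake. Zhao, Li, and Zomaya (2022) combined predictions with unlimited restarts. They obtained ratio $O(\min\{\log\eta,\log m\})$, first for a known prediction error $\eta$ and then for an unknown one.

A restart discards work and repeats the setup of a job, so it is natural to limit the number of restarts per job. We study how far predictions can replace restarts, and whether knowledge of $\eta$ is still unnecessary under such a limit. To our knowledge, the trade-off between restarts and competitive ratio on related machines has not been determined even without predictions.

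We give matching upper and lower bounds, and they separate known from unknown error. For example, three restarts per job give ratio $O(\sqrt\eta)$ when $\eta$ is known. When it is unknown and $m$ is large, the same ratio takes $\log\log\eta\pm O(1)$ restarts. We prove the following.

1. The optimal ratio with a known error, for every number of machines, error and restart budget. (Theorem 1)
2. The number of restarts needed for ratio $O(\eta^\alpha)$ with an unknown error, up to an additive constant. (Theorem 2)
3. The optimal trade-off between consistency and robustness for every fixed budget. (Theorem 3)

## Preliminaries

### Problem Definition

Machines $M_1,\dots,M_m$ have speeds $s_1\ge\dots\ge s_m>0$. Jobs $J_1,\dots,J_n$ are available at time 0, and the size $p_j^*>0$ of $J_j$ is revealed only at its completion. A *run* is an uninterrupted execution of a job on one machine. A run of length $t$ on $M_i$ performs work $s_it$, and it completes $J_j$ when this work reaches $p_j^*$. The work of a cancelled run is lost. An *$r$-restart algorithm* gives each job at most $r+1$ runs. We write $C^*$ for the optimal offline makespan. Logarithms have base 2.

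Let $S(k)$ be the total speed of the $\min\{k,m\}$ fastest machines, and interpolate $S$ linearly between integers. For real $x\ge1$, put
$$\sigma(x)=S(x)/x,\qquad \mathrm{Fast}(x)=\{M_i: s_i\ge\sigma(x)/2\}.$$
The function $S$ is nondecreasing, and $\sigma$ is nonincreasing.

In *list scheduling*, an idle machine immediately starts any waiting job. Jobs of total size $V$ on machines of total speed $s$ are then all started by time $V/s$.

### Predictions and Prediction Error

The scheduler receives predicted sizes $p_j>0$, and we index the jobs so that $p_1\ge\dots\ge p_n$. We use the error of Zhao, Li, and Zomaya (2022),
$$\eta=\max_j\max\{p_j/p_j^*,\ p_j^*/p_j\}.$$
The error is *known* if the scheduler is given an upper bound on it, which we also call $\eta$. The bound $\eta=\infty$ corresponds to having no predictions.

### Performance Evaluation

An algorithm has competitive ratio $c$ if its makespan is always at most $cC^*$, where $c$ may depend on $m$ and $\eta$. It is *$\beta$-consistent* if its ratio is at most $\beta$ when $\eta=1$. It is *$\gamma$-robust* if its ratio is at most $\gamma$ for all $\eta$ (Purohit, Svitkina, and Kumar 2018). Algorithms are deterministic unless stated otherwise.

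### Related Results

The closest results concern the two extreme budgets. For $r=0$, the $O(\sqrt m)$ bound comes from list scheduling on a subset of fast machines (Jaffe 1980). For $r=\infty$, the $\Omega(\log m)$ bound uses geometric classes of speeds and sizes (Shmoys, Wein, and Williamson 1995). We build on both ideas. Zhao and Zomaya (2026) complement the $O(\log\eta)$ bound with a lower bound of the same order, again without a budget.

For total completion time, Motwani, Phillips, and Torng (1994) studied non-clairvoyant scheduling with few preemptions. Blue, Im, and Lindermayr (2026) added predictions and obtained constant ratios with a number of preemptions logarithmic in the error. In both works, preempted jobs keep their progress.

We also borrow several techniques. Assigning jobs by rank alone comes from ordinal scheduling (Liu, Sidney, and van Vliet 1996). Bounds on size in terms of rank, as in Lemma 4(b), are also used in weighted chore division (Li, Wang, and Xing 2025). Algorithm 2 uses a shifted grid (Hochbaum and Maass 1985), and Algorithm 4 uses doubly exponential guesses (Chan 1996).

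## Online Scheduling Algorithms with a Restart Budget

### Algorithm Overview

We first describe a *round*, which gives every unfinished job one run. A round with patience $L$ lasts $O(L)C^*$ and raises the speed guaranteed to each remaining job by a factor $L$. For a known error, we choose among equal rounds and two procedures that exploit a bound on $m$. For an unknown error, we run rounds of increasing patience.

### A Ranked Round Procedure

For $i\ge0$, let $b_i$ be the least integer with $S(b_i)\ge4^is_1$, or $\infty$ if there is none. Put $b_{-1}=0$. For finite $b_i$, *tier $i$* consists of the machines $M_k$ with $b_{i-1}<k\le b_i$ and $s_k\ge\sigma(b_i)/4$.

At any time, let $q_j$ be the most work done so far in a single run of $J_j$, and let $q_{(k)}$ be the $k$-th largest of these values. The scheduler maintains
$$D=\max_k\ q_{(k)}/\sigma(k).$$
This quantity is nondecreasing in time, and Lemma 4 shows that it is at most $C^*$.

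**Algorithm 1: A round with patience $L>1$**

1. Rank the unfinished jobs $1,2,\dots$ in index order.
2. For all $i$ in parallel, list-schedule the jobs with ranks in $[b_i,b_{i+1})$ on tier $i$.
3. Stop once the job of rank 1 is complete and every unfinished job has been running for time at least $4LD$.
4. Cancel the unfinished jobs, which we call *survivors*.

A round with $L=\infty$ waits for all jobs to finish.

### Online Scheduling with a Known η

Let $R=\min\{\eta^2,\sqrt m\}$. We assume $R\ge2$, since otherwise a single round with $L=\infty$ has constant ratio (Lemma 6). Define
$$N=\min\{r+1,\lfloor\log R\rfloor\},\qquad \lambda=\frac{\log R}{N}\ge1,\qquad \rho=\frac{\log m}{\log R}\ge2.$$
Our algorithms give each job at most $N$ runs.

Suppose first that $R=\eta^2$. If $N\le\rho(1+N/\lambda)$, we run $N$ rounds with patience $2^\lambda$. Otherwise we use Algorithm 2, which passes jobs through buckets attached to faster and faster machines.

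Let $k_i$ be the least real number with $S(k_i)=2^{i\lambda/2}s_1$, or $\infty$ if there is none. Let $k_0,\dots,k_{B-1}$ be the finite values, and put
$$y_i=\log\sigma(k_i),\qquad \delta=\frac{\lambda+1}{\lceil(\lambda+1)/N\rceil}.$$
Round each $y_i$ down to a point $z_i$ of the grid $\tau+\delta\mathbb Z$. For $\tau$ uniform in $[0,\delta)$, the expectation of $2^{z_i-y_i}$ is at most $1/(\delta\ln2)$. We can therefore fix $\tau$ so that
$$\sum_{i<B}2^{z_i-y_i}\le2B/\delta.\tag{1}$$
Set $W_i=2^{z_i+\lambda+1}$.

**Algorithm 2: Bucket scheduling**

1. Put each $J_j$ in the bucket $i$ with $k_i\le j<k_{i+1}$.
2. For $i=B-1,\dots,0$:
   - List-schedule bucket $i$ on $\mathrm{Fast}(k_i)$. Let $u$ denote its current number of unfinished jobs.
   - Stop when $u=0$, or when $\sigma(u)\ge W_i$ and no unfinished job in the bucket has already been moved $N-1$ times.
   - If $u>0$, cancel these jobs and move them to the bucket $i'$ with $k_{i'}\le u<k_{i'+1}$.

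Now suppose that $R=\sqrt m$, so that $\log m=2N\lambda$. Algorithm 3 ignores the predictions and works in $N$ stages. For $0\le x\le\log m$, define
$$f_e(x)=\begin{cases}\log(S(2^x)/s_1)&e\text{ even},\\ \log(s_1/\sigma(2^x))&e\text{ odd},\end{cases}$$
and continue both functions with slope $1/2$ beyond $\log m$. They are continuous and nondecreasing, and $f_e(x)+f_{e+1}(x)=x$. Let $\mathrm{next}_e(x)$ be the least $x'$ with $f_e(x')-f_e(x)=3\lambda/4$.

**Algorithm 3: Staged scheduling**

1. Set $x_0=0$, $x_1=\mathrm{next}_1(0)$ and $t=0$.
2. For $e=1,\dots,2N-1$, let $z=\mathrm{next}_{e+1}(x_e)$.
   - If $z-x_e\ge\lambda-t\lambda/(4N)$, set $x_{e+1}=z$.
   - Otherwise *extend* interval $e$: set $x_e=z$ and $x_{e+1}=\mathrm{next}_{e+1}(z)$, and increase $t$ by 1.
3. Set $a_e=\min\{2^{x_e},m\}$ for $e<2N$, and $a_{2N}=m$.
4. For $i=N,\dots,1$, list-schedule all unfinished jobs on $\mathrm{Fast}(a_{2i-1})$ until fewer than $a_{2i-2}$ remain, and cancel those.

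**Theorem 1** (Theorem 10 restated). *With a known error, the optimal competitive ratio of $r$-restart algorithms is*
$$\Theta\!\left(R^{1/N}\cdot\min\left\{N,\ \frac{\log m}{\log R}\Big(1+\frac{N^2}{\log R}\Big)\right\}\right).$$
*The implied constants are absolute.*

### Online Scheduling with Unknown η

Algorithm 4 has a parameter $\alpha\in(0,1]$. Its first round measures how far the predictions overestimate the sizes. Its later rounds search for how far they underestimate them.

**Algorithm 4: Rounds of increasing patience**

1. Run a round with patience $h^\alpha$. Here $h=\max\{2,\min\{h',m\}\}$, and $h'$ is the largest ratio $p_i/p_i^*$ among the jobs completed so far (initially 0). Freeze $h$ and $h'$ when the round ends.
2. If $\alpha=1$, finish with a round of infinite patience.
3. Otherwise run $\lceil2/\alpha\rceil$ more rounds with patience $h^\alpha$.
4. For $t=1,2,\dots$, while jobs remain, run a round with patience $g_t^\alpha$, where $g_t=h^{(1-\alpha)^{-t}}$.

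Write
$$\mu=\max\{2,\min\{\eta,m\}\},\qquad r_\alpha=\frac{\log\log\mu}{\log\frac1{1-\alpha}}.$$

**Theorem 2** (Theorem 13 restated). *Suppose the error is unknown. One restart per job suffices for ratio $O(\mu)$, and no fixed number suffices for ratio $o(\eta)$ uniformly in $m$. For fixed $0<\alpha<1$, ratio $O(\eta^\alpha)$ is attainable with $r_\alpha+O(1)$ restarts per job and requires $r_\alpha-O(1)$ in the worst case.*

We can also combine one round with the stages of Algorithm 3. Given a target consistency $\beta\ge1$, put $m'=\lceil m/\beta\rceil$ and $w=(m')^{1/(2r+1)}$.

**Algorithm 5: Consistent and robust scheduling**

1. Run a round with patience $2w$, using only the tiers with $b_i\le m'$. The last of these tiers also takes all later ranks.
2. Run Step 4 of Algorithm 3 with $r$ stages and $a_e=w^e$.

**Theorem 3** (Theorem 14 restated). *Fix $r\ge0$ and let $1\le\beta\le m^{1/(2r+2)}$. With an unknown error, the best robustness of an $O(\beta)$-consistent $r$-restart algorithm is $\Theta((m/\beta)^{1/(2r+1)})$.*

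## Analysis

We first analyze the scheduling procedures. We then construct one adversary that yields the lower bounds in all three theorems.

**Lemma 4** (Bounds on job sizes and completion times). *Let $x\ge1$.*

*(a) Any set of at most $x$ jobs has total size at most $S(x)C^*$.*

*(b) The $k$-th largest size is at most $\sigma(k)C^*$. Hence $D\le C^*$, and fewer than $x$ jobs are larger than $\sigma(x)C^*$.*

*(c) Every job satisfies $p_j^*\le\eta^2\sigma(j)C^*$.*

*(d) If jobs of total size $V$ are list-scheduled on $\mathrm{Fast}(x)$, a job of size $p$ is complete by time $2V/S(x)+2p/\sigma(x)$.*

*Proof.* Any $k$ jobs occupy at most $k$ machines in an optimal schedule. This gives (a), and (b) follows by averaging over the $k$ largest jobs. By (b), some $i\le j$ has $p_i^*\le\sigma(j)C^*$. Then $p_j^*\le\eta p_j\le\eta p_i\le\eta^2p_i^*$ gives (c). Machines outside $\mathrm{Fast}(x)$ contribute at most $x\sigma(x)/2$ to $S(x)$. So $\mathrm{Fast}(x)$ has total speed at least $S(x)/2$, which gives (d). □

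**Lemma 5** (Properties of one round). *Consider a round with patience $L$. If the patience grows during the round, let $L$ be its final value.*

*(a) Every job starts within time $16C^*$, and the job of rank $k$ runs at speed at least $\sigma(\min\{k,m\})/4$.*

*(b) The round lasts at most $(16+4L)C^*$.*

*(c) If the job of rank $k$ survives and has rank $k'$ among the survivors, then $\sigma(k')\ge L\sigma(\min\{k,m\})$.*

*(d) Let $D_1$ be the value of $D$ when the first round ends. For every $j$, that round completes a job $J_i$ with $i\le j$ and $p_i^*\le\sigma(j)D_1$.*

*Proof.* For $i\ge1$ we have $S(b_{i-1})\le(4^{i-1}+1)s_1\le S(b_i)/2$, and $S(b_{-1})=0$. The machines excluded from tier $i$ for being slow have total speed at most $S(b_i)/4$. So tier $i$ has total speed at least $S(b_i)/4\ge4^{i-1}s_1$. Its jobs have total size at most $S(b_{i+1}-1)C^*<4^{i+1}s_1C^*$. A job of rank $k$ on this tier has $b_i\le\min\{k,m\}$. These facts give (a).

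Part (b) follows because $D\le C^*$ and the job of rank 1 takes time at most $C^*$ on $M_1$.

For (c), the first $k'$ survivors all had rank at most $k$. By (a) and the stopping rule,
$$L\sigma(\min\{k,m\})D\le q_{(k')}\le\sigma(k')D,$$
and $D>0$.

For (d), the definition of $D$ gives an $i\le j$ with $q_i\le\sigma(j)D_1$. Had $J_i$ survived, we would have $q_i\ge L\sigma(j)D_1>\sigma(j)D_1$. So $J_i$ is complete and $p_i^*=q_i$. □

**Lemma 6** (Bounds for successive rounds). *Run rounds with patience $L_1,L_2,\dots$, and put $E_t=L_1\cdots L_t$ and $E_0=1$. Suppose $p_j^*\le Z\sigma(j)D_1$ for all $j$, which is always true for $Z=\eta^2$. Then round $t$ lasts at most*
$$\Big(16+4\min\Big\{L_t,\ \frac{\min\{Z,m\}}{E_{t-1}}\Big\}\Big)C^*.$$
*It has no survivors if $E_t\ge Z$ or $E_t>m$.*

*Proof.* The claim about $Z=\eta^2$ follows from Lemma 5(d), because $p_j^*\le\eta^2p_i^*$ for $i\le j$.

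By Lemma 5(a), (c) and induction, $J_j$ runs at speed at least $E_{t-1}\sigma(\min\{j,m\})/4$ in round $t$. Its size is at most $Z\sigma(j)C^*$, and also at most $s_1C^*\le m\sigma(m)C^*$. Together with Lemma 5(a), (b), this bounds the length of the round.

Suppose $J_j$ survives round $t$. It has received work at least $E_t\sigma(j)D_1$, so $E_t<Z$. Its new rank $k'$ satisfies $s_1\ge\sigma(k')\ge E_t\sigma(m)\ge E_ts_1/m$, so $E_t\le m$. □

**Lemma 7** (Performance bound for Algorithm 2). *If $R=\eta^2$, Algorithm 2 gives each job at most $N$ runs and has makespan $O(2^\lambda\rho(1+N/\lambda))C^*$.*

*Proof.* By its definition, $\delta\le\min\{N,\lambda+1\}$ and $1/\delta\le1/N+1/\lambda$. Also, $\lambda+1$ is a multiple of $\delta$.

A move from bucket $i$ to bucket $i'$ satisfies
$$y_{i'}\ge\log\sigma(u)\ge z_i+\lambda+1>y_i.$$
Hence $i'<i$, and $z_{i'}\ge z_i+\lambda+1$ because the right side is a grid point. In particular, no job leaves bucket 0 unfinished. The stopping rule allows at most $N-1$ moves per job.

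Suppose $J_j$ began in bucket $c$ and reaches bucket $i$ after $N-1$ moves. Then
$$\log W_i\ge z_c+N(\lambda+1)\ge y_c+N\lambda.$$
Thus $W_i\ge\eta^2\sigma(j)$, and $p_j^*\le W_iC^*$ by Lemma 4(c). Moreover, if $u\ge1$ jobs are larger than $W_iC^*$, then $\sigma(u)>W_i$ by Lemma 4(b). So bucket $i$ stops at the latest when its jobs of size at most $W_iC^*$ are complete. If its total size is $V_i$, Lemma 4(d) bounds this time by
$$2V_i/S(k_i)+2^{\lambda+2}\,2^{z_i-y_i}C^*.$$

Jobs enter the buckets in at most $2B$ batches: $B$ initial ones, and at most one moved out of each bucket. A batch entering bucket $i$ has fewer than $k_{i+1}$ jobs, so its total size is at most $2^{\lambda/2}S(k_i)C^*$. By (1), the makespan is at most
$$\big(4B\,2^{\lambda/2}+2^{\lambda+3}B/\delta\big)C^*=O\big(2^\lambda B(1/N+1/\lambda)\big)C^*.$$
Finally, $S(m)\le ms_1$ gives $B\le1+2(\log m)/\lambda\le3\rho N$. □

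**Lemma 8** (Performance bound for Algorithm 3). *If $R=\sqrt m$, Algorithm 3 gives each job at most $N$ runs and has makespan $O(2^\lambda(1+N/\lambda))C^*$.*

*Proof.* There are $N$ stages, and the last completes all jobs because $a_0=1$. The jobs entering stage $i$ have total size at most $S(a_{2i})C^*$. By Lemma 4(b), (d), the stage lasts at most
$$2\left(\frac{S(a_{2i})}{S(a_{2i-1})}+\frac{\sigma(a_{2i-2})}{\sigma(a_{2i-1})}\right)C^*.\tag{2}$$
The makespan is therefore at most $2C^*\sum_{e=1}^{2N}2^{d_e}$, where $d_e=f_e(\log a_e)-f_e(\log a_{e-1})$.

When $x_e$ is first defined, and after any update of $t$ in that step, we claim that
$$x_e\ge e\lambda-\frac\lambda4+\frac{t\lambda}2\Big(1-\frac e{2N}\Big).$$
Each $f_e$ is 1-Lipschitz, so $\mathrm{next}_e(x)\ge x+3\lambda/4$. This proves the claim for $e=1$. A step without extension advances by at least $\lambda-t\lambda/(4N)$, which is exactly the increase of the right side. A step with extension advances by at least $3\lambda/2$, and the right side increases by at most that much. The claim follows.

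In particular, $x_{2N}\ge\log m-\lambda/4$, so $d_{2N}\le\lambda$. For $e<2N$, the truncation in Step 3 cannot increase $d_e$. An interval that is not extended thus has $d_e\le3\lambda/4$.

Suppose interval $e$ is extended from its old endpoint $x$ to $z$, and the counter has value $t$ before the extension. The function $f_{e+1}$ grows by $3\lambda/4$ on $[x,z]$, so $f_e$ grows by $z-x-3\lambda/4$ there. Hence $d_e\le z-x<\lambda-t\lambda/(4N)$. Each value of $t$ occurs in at most one extension, so
$$\sum_e2^{d_e}\le2N\,2^{3\lambda/4}+2^\lambda+\sum_{t\ge0}2^{\lambda-t\lambda/(4N)}=O\big(2^\lambda(1+N/\lambda)\big).\qquad\square$$

We turn to the lower bounds. Choose integers $0=\theta_0<\theta_1<\dots<\theta_\ell$ and integers $Q_0,\dots,Q_{\ell-1}\ge2$. We call $0,\dots,\ell$ the *levels*, and put
$$v_i=2^{\theta_i},\qquad n_\ell=1,\qquad n_i=Q_in_{i+1}v_{i+1}/v_i\quad(i<\ell),\qquad n_{\ell+1}=0.$$
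We require $n_0=v_\ell\prod_iQ_i\le m$. Take $n_i-n_{i+1}$ machines of speed $v_i$ for each $i\ge1$, and give all other machines speed 1. For $i<\ell$, the machines faster than $v_i$ have total speed at most
$$\sum_{k>i}n_kv_k\le2n_iv_i/Q_i.\tag{3}$$
There are $n_0$ jobs, all with the same fixed prediction.

**Lemma 9** (The adversary). *For every deterministic algorithm, there are instances $I_0,\dots,I_\ell$ with $C^*\le1$, where $I_i$ has smallest size 1 and largest size $v_i$, and a job $J$ with the following properties. Each level is either* delayed *or* assigned *to a run of $J$ in the execution on $I_\ell$, and level $\ell$ is assigned.*

*(a) If level $i$ is delayed, the makespan on $I_i$ exceeds $Q_i/16$. The makespan on $I_\ell$ is at least the sum of $Q_i/16$ over the delayed levels.*

*(b) If levels $a\le b$ are assigned to the same run, then the length of this run and the makespan on $I_b$ are both at least $v_b/(2v_a)$.*

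*Proof.* We construct job sets $A_0\supset\dots\supset A_\ell$ with $|A_i|=n_i$, and times $0=t_0\le\dots\le t_\ell$. In $I_i$, the jobs of $A_i$ have size $v_i$, and those of $A_k\setminus A_{k+1}$ have size $v_k$ for $k<i$. Matching jobs to machines in sorted order shows that $C^*\le1$.

We maintain the invariant that on $I_i$, no run of a job in $A_i$ has performed more than $v_i/2$ work by time $t_i$. This holds for $i=0$. For $i<\ell$, consider the execution on $I_i$ during the window $[t_i,t_i+Q_i/16]$.

*Case 1: at least $n_{i+1}$ jobs of $A_i$ are unfinished when the window ends.* Declare level $i$ delayed. Let $t_{i+1}$ be the end of the window, and let $A_{i+1}$ consist of $n_{i+1}$ of these jobs.

*Case 2: fewer are unfinished.* Since $n_{i+1}\le n_i/4$, at least $3n_i/4$ jobs of $A_i$ are complete by the end of the window. By the invariant, the second half of each completing run lies inside the window. By (3), machines faster than $v_i$ account for at most
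$$\frac{Q_i}{16}\cdot\frac{2n_iv_i}{Q_i}\cdot\frac2{v_i}=\frac{n_i}4$$
of these runs. So at least $n_i/2$ of them have speed at most $v_i$, and each of their second halves lasts at least $1/2$.

Exclude the completion instant from each such half. By averaging, some instant of the window lies in at least $4n_i/Q_i\ge n_{i+1}$ of them. Let $t_{i+1}$ be this instant, and let $A_{i+1}$ consist of $n_{i+1}$ of the corresponding jobs.

In both cases, the jobs of $A_{i+1}$ are unfinished at time $t_{i+1}$ on $I_i$. Raising their sizes to $v_{i+1}$ therefore leaves the execution unchanged through time $t_{i+1}$. Their runs have performed less than $v_i\le v_{i+1}/2$ work, so the invariant is preserved. By induction, the executions on $I_i$ and $I_\ell$ agree through time $t_{i+1}$.

Let $J$ be the only job in $A_\ell$. Assign each level $i$ from Case 2 to the run of $J$ at time $t_{i+1}$, and assign level $\ell$ to the final run of $J$. Part (a) follows from Case 1 and the fact that $J$ is unfinished at time $t_\ell$.

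The run in (b) has speed at most $v_a$. It performs at least $v_b/2$ work while the executions on $I_b$ and $I_\ell$ agree. This proves (b). □

**Theorem 10** (Optimal ratio with a known error). *The optimal ratio of $r$-restart algorithms is $\Theta(F)$, with absolute constants, where $F=2^\lambda\min\{N,\rho(1+N/\lambda)\}$.*

*Proof.* We begin with the upper bound. If $R=\eta^2$, Lemma 6 shows that $N$ rounds of patience $2^\lambda$ complete all jobs in time $O(N2^\lambda)C^*$. Lemma 7 gives the other term of the minimum. If $R=\sqrt m$, Lemma 8 suffices, since $1+N/\lambda\le2N$.

For the lower bound, every prediction will be $\sqrt R$ and every size will lie in $[1,R]$. The error is then at most $\eta$.

*Suppose $r+1\le\frac12\log R$.* Then $N=r+1$ and $\lambda\ge2$. Put
$$P=\lfloor\lambda\rfloor-1,\qquad k=\min\{P,\lfloor\rho/2\rfloor\},\qquad Q_i=2^P.$$
Let the $\theta_i$ be the integers in $[0,\log R]$ whose residue modulo $P$ is less than $k$. Then $\ell\le k(\log R)/P+k-1\le(2k-1)(\log R)/P$. Therefore
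$$\log n_0=\theta_\ell+\ell P\le2k\log R\le\log m,$$
and Lemma 9 applies.

Say that a run with $k+e$ assigned levels, where $e\ge1$, has *excess* $e$. Since $\theta_{i+k}=\theta_i+P$, its extreme levels differ in $\theta$ by at least $P+e-1$. By Lemma 9(b), it lasts at least $2^{P+e-2}\ge e\,2^{P-1}$.

Let $x$ be the total excess and $d$ the number of delayed levels. The job $J$ has at most $N$ runs, so $d+x\ge\ell+1-kN$. These runs are disjoint in time, so the makespan on $I_\ell$ is at least
$$2^P\max\{d/16,\ x/2\}\ge2^P(\ell+1-kN)/18.$$

Exactly $kN$ of the $\theta_i$ lie below $NP$, and $NP+N\le\log R$. Counting those in $[NP,NP+N)$ gives
$$\ell+1-kN\ge\max\{\min\{k,N\},\ kN/P\}.$$
If $k=P$, the right side is $N$. Otherwise $k\ge\rho/4$, and the right side is at least $\frac18\min\{N,\rho(1+N/\lambda)\}$. Since $2^P\ge2^\lambda/4$, the makespan is $\Omega(F)$.

*Suppose $r+1>\frac12\log R$.* Then $\lambda\le2$ and $F\le4\log R$. Take $\ell=\lfloor\log R\rfloor$, $\theta_i=i$ and $Q_i=2$, so that $n_0=4^\ell\le m$. A run with $e\ge1$ assigned levels lasts at least $2^{e-2}\ge e/2$. With $d$ delayed levels, the makespan is at least
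$$\max\{d/8,\ (\ell+1-d)/2\}\ge(\ell+1)/10=\Omega(F).\qquad\square$$

**Remark 11.** For fixed $r$, the ratio is $\Theta(\min\{\eta^2,\sqrt m\}^{1/(r+1)})$. For all $r+1\le\log R$, it is
$$\Theta\big(m^{1/(2r+2)}(1+r^2/\log m)\big)$$
without predictions, and $\Theta((r+1)\eta^{2/(r+1)})$ when $m$ is sufficiently large. In general $F\ge(2^\lambda/\lambda^2)\log R$. So the ratio $O(\log R)$ available with unlimited restarts is attainable exactly when $r+1=\Omega(\log R)$.

For a fixed budget, randomization does not improve the order of the ratio.

**Proposition 12** (Randomized lower bound). *For fixed $r$, every randomized $r$-restart algorithm with a known error has ratio $\Omega(R^{1/(r+1)})$ against an oblivious adversary.*

*Proof.* Let $P=\lfloor(\log R)/(r+1)\rfloor$ and $Q=2^P$. We may assume $P\ge2$. Use the machines above with $\ell=r+1$, $\theta_i=iP$ and $Q_i=Q$, so that $n_0=Q^{2r+2}\le m$. Give every job prediction $\sqrt R$, and draw the sizes independently from $\{v_0,\dots,v_\ell\}$ with $\Pr[p_j^*\ge v_i]=n_i/n_0$. Spreading the jobs of size $v_i$ evenly over the machines of speed $v_i$ shows that $\mathbb E[C^*]\le2(r+2)$.

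Fix a deterministic $r$-restart algorithm and put $T=Q/(16(r+1))$. For $i\le r$, call a job *$i$-lucky* if its first run to reach work $v_i/2$ does so by time $T$ on a machine faster than $v_i$. By (3), at most $4Tn_i/Q$ jobs are $i$-lucky.

An $i$-lucky job has size at least $v_i$, and it stays $i$-lucky if its size is changed to any other value at least $v_i$. So the expected number of $i$-lucky jobs of size $v_\ell$ is at most $4T/Q$. With probability at least $1-1/\mathrm e-1/4>1/3$, some job has size $v_\ell$ and is lucky for no $i$.

Suppose this job finishes by time $T$. Then for each of the $r+2$ levels $i$, it has a run of speed at most $v_i$ that performs work at least $v_i/2$. Two of these runs coincide, and that run lasts at least $Q/2>T$, a contradiction. So the expected makespan is at least $T/3$. Averaging over the algorithm's random choices gives ratio at least $T/(6(r+2))$. □

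**Theorem 13** (Restarts needed with an unknown error).

*(a) Algorithm 4 has ratio $O(\mu^\alpha)$. It restarts each job at most once if $\alpha=1$, and at most $r_\alpha+O(1)$ times if $\alpha<1$.*

*(b) For fixed $r$, no $r$-restart algorithm has a ratio $f(\eta)=o(\eta)$ that is valid for all $m$.*

*(c) Let $0<\alpha<1$ and $K\ge1$, and suppose an algorithm has ratio $K\eta^\alpha$. For all $m$ and $\eta$, it restarts some job at least $r_\alpha-O(1)$ times on an instance with $m$ machines and error at most $\eta$.*

*The implied constants depend only on $\alpha$ and $K$.*

*Proof.* For (a), take $J_i$ from Lemma 5(d). Then
$$p_j^*\le\eta p_j\le\eta p_i\le\eta h'p_i^*\le\eta h'\sigma(j)D_1.$$
So Lemma 6 applies with $Z=\eta h'$. The definition of $h$ gives $h\le\mu$ and $\min\{Z,m\}\le\mu h$.

Each round in Steps 1 and 3 lasts $O(\mu^\alpha)C^*$. If $\alpha=1$, then $E_1=h$, and the second round lasts at most $(16+4\mu)C^*$. This settles the case $\alpha=1$.

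Let $\alpha<1$. After Step 3, the product of the patience values exceeds $h^2=hg_0$. Since $g_t^\alpha=g_t/g_{t-1}$, it exceeds $hg_t$ after iteration $t$ of Step 4. All jobs are therefore complete once $g_t\ge\mu$, which holds for $t=\lceil r_\alpha\rceil$.

By Lemma 6 and the identity $g_{t-1}=g_t^{1-\alpha}$, iteration $t$ lasts at most
$$\big(16+4\min\{g_t^\alpha,\ \mu/g_{t-1}\}\big)C^*\le20\min\{g_t,\mu\}^\alpha C^*.$$
Successive values of $g_t^\alpha$ grow by a factor at least $2^{\alpha^2}$. The total time is thus $O(\mu^\alpha)C^*$.

For (b) and (c), consider an algorithm with ratio $f(\eta)$. Set every prediction to 1, so that $I_i$ has error $v_i$. Take $Q_i=16\lceil f(v_i)\rceil$, and suppose that
$$f(v_i)<v_i/(2v_{i-1})\qquad(1\le i\le\ell).\tag{4}$$
The makespan on $I_i$ is at most $f(v_i)$. By Lemma 9(a), no level is delayed. By Lemma 9(b) and (4), no two levels share a run. So $J$ is restarted at least $\ell$ times.

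If $f(\eta)=o(\eta)$, we can choose $\theta_1,\dots,\theta_{r+1}$ one after another to satisfy (4), and then take $m=n_0$. This proves (b).

If $f(\eta)=K\eta^\alpha$, then (4) holds for
$$\theta_i=\Big\lfloor\frac{\theta_{i-1}+\log(2K)}{1-\alpha}\Big\rfloor+1.$$
Here $\theta_i=O((1-\alpha)^{-i})$, so $\log n_0=\theta_\ell+\sum_i\log Q_i=O((1-\alpha)^{-\ell})$. The largest $\ell$ with $n_0\le\min\{\eta,m\}$ is therefore at least $r_\alpha-O(1)$. For this $\ell$, the instance $I_\ell$ has error $v_\ell\le n_0\le\eta$. This proves (c). □

**Theorem 14** (Consistency and robustness). *Fix $r\ge0$. For $1\le\beta\le m^{1/(2r+2)}$, Algorithm 5 is an $O(\beta)$-consistent and $O((m/\beta)^{1/(2r+1)})$-robust $r$-restart algorithm. For every $\beta\ge1$, each $\beta$-consistent $r$-restart algorithm that does not know the error has robustness $\Omega((m/\beta)^{1/(2r+1)})$.*

*Proof.* Let $i$ be the last tier used by Algorithm 5. Then $S(m)\le\beta S(m')<\beta\,4^{i+1}s_1$. The proof of Lemma 5 therefore applies with $16\beta$ in place of 16 and $m'$ in place of $m$.

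If $\eta=1$, Lemma 5(d) gives $p_j^*\le\sigma(j)D_1$ for all $j$. So no job survives the round, and the makespan is at most $(16\beta+4)C^*$.

For arbitrary $\eta$, the round lasts $O(\beta+w)C^*=O(w)C^*$. If it has $u\ge1$ survivors, Lemma 5(c) gives $\sigma(u)\ge2w\sigma(m')$. Then $u<m'$, so $S(u)\le S(m')$, and hence $u\le m'/(2w)<w^{2r}$. For $r=0$, this shows that no job survives. For $r\ge1$, bound (2) applies to every stage. Both ratios in (2) are at most $w$, so the stages take time at most $4rwC^*$ in total.

For the lower bound, let $P$ be the largest integer with $16\lceil\beta\rceil2^{(2r+1)P}\le m$. We may assume $P\ge1$, since otherwise the claimed bound is constant. Apply Lemma 9 with all predictions equal to 1 and
$$\ell=r+1,\qquad\theta_i=iP,\qquad Q_0=16\lceil\beta\rceil,\qquad Q_1=\dots=Q_r=2^P.$$
Then $n_0\le m$. The predictions are exact on $I_0$, so consistency and Lemma 9(a) show that level 0 is not delayed.

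If another level is delayed, the makespan on $I_\ell$ is at least $2^P/16$. Otherwise two of the $r+2$ levels share a run, and the makespan is at least $2^P/2$. Finally, $2^P=\Omega((m/\beta)^{1/(2r+1)})$. □

## Conclusion

We determined how the competitive ratio on uniformly related machines depends jointly on the number of machines, the prediction error and the restart budget. With a known error and a fixed budget $r$, the ratio is the $(r+1)$-th root of the ratio without restarts, up to a constant factor. With an unknown error and many machines, the first restart improves $\eta^2$ to $\eta$. Any smaller power of $\eta$ requires $\Theta(\log\log\eta)$ restarts. Constant consistency raises the best robustness from $m^{1/(2r+2)}$ to $m^{1/(2r+1)}$.

Several questions remain. Our randomized bound is tight only for a fixed budget and a known error. We have not optimized the constants or evaluated the algorithms experimentally. It would also be useful to know the corresponding trade-off when an interrupted job keeps its progress.
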